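# A Short Convergence Proof for an Accelerated Primal-Dual Scheme for the $L^2$-TV Regularized Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Yuan proposed an accelerated primal-dual scheme for a finite element discretization of the $L^2$-TV model of linear inverse problems. Their main result is that, under a condition on the initial step sizes, the iterates converge to a saddle-point, and both the ergodic variational inequality residual and the squared primal error are $O(1/N^2)$ after $N$ iterations. We derive all three assertions from one inequality for a sum of two squared distances, under a step size condition implied by theirs. The proof absorbs the extrapolation into the dual variable, after which no mixed primal-dual term has to be estimated. The total error estimate in two dimensions is recovered under the same source, regularity and mesh assumptions.

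**Keywords:** Linear inverse problem, Primal-dual method, Saddle-point problem, Finite element method, Convergence rate, Error estimate.

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d=1,2$, be a bounded Lipschitz domain, let $A$ be a bounded linear operator on $L^2(\Omega)$, and let $g\in L^2(\Omega)$. Solutions of $Au=g$ that have jumps can be approximated stably by minimizing the functional [6]

$$E(u):=\frac12\|Au-g\|^2+\frac\beta2\|u\|^2+\alpha\,\mathrm{TV}(u),\qquad u\in\mathcal X:=L^2(\Omega)\cap BV(\Omega).\tag{1.1}$$

Here $\alpha,\beta>0$, $\|\cdot\|$ is the $L^2$ norm, and $\mathrm{TV}$ is the total variation in $\Omega$.

On a triangulation of $\Omega$ with mesh size $h$, let $U_h$ be the space of continuous piecewise affine functions and $P_h$ the space of piecewise constant vector fields. Put $B_h:=\{p\in P_h:|p|\le1\text{ a.e.}\}$ and $K:=\alpha\nabla:U_h\to P_h$. Maximizing on each element gives $\alpha\mathrm{TV}(u)=\max_{p\in B_h}(Ku,p)$ for $u\in U_h$. The discrete model is therefore

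$$\min_{u\in U_h}\max_{p\in B_h}\Big\{\frac12\|Au-g\|^2+\frac\beta2\|u\|^2+(Ku,p)\Big\}.\tag{1.2}$$

Tian and Yuan [18] solve (1.2) by a linearized primal-dual scheme with the varying step sizes of Chambolle and Pock [4, 5]. Their main result consists of the convergence of the iterates [18, Theorem 4.1], the ergodic rate [18, Theorems 4.3 and 4.4] and the primal rate [18, Theorem 5.3]. They use one Lyapunov function for convergence and another for the ergodic rate.

The shortest earlier proofs of such rates that we know are those of [4, 5] and their proximal point formulation by Valkonen [20], which builds on [12]. They measure progress by a quadratic form with a term coupling the primal and dual variables. This term must be carried through the changes of step size, dominated in each iteration, and dominated again to extract the final error. Other approaches embed accelerated primal-dual methods in a variable metric alternating direction method of multipliers (ADMM) [2], or in a three-operator splitting on a larger space [9].

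Our proof has no coupling term. For a suitable shift $q^n$ of the dual iterate $p^n$, it uses only

$$\sigma_n^{-1}\|u^n-u\|^2+\|q^n-p\|^2,$$

where $\sigma_n$ is a parameter of the scheme. This expression needs no lower bound and is valid from $n=0$. The step size condition enters only as the sign of one scalar. A single inequality for this expression, Lemma 4.1, gives all three parts of the main result, and no lemma of [18] or earlier convergence theorem is used.

The ingredients have precedents. The variable $q^n$ is the multiplier of a linearized ADMM, whose relation to primal-dual methods with constant steps is well known [4, 11]. ADMM-type methods with varying penalties and $O(1/N^2)$ rates are analyzed in [17, 19, 22]. Testing a variational inequality with the identity (2.3) follows He and Yuan [13]. Subtracting the energies of two cluster points is Opial's argument [16], recently applied to other accelerated methods in [14, 15]. Our contribution is to carry out the entire analysis of the scheme of [18] in the pair $(u^n,q^n)$, without a splitting variable or an operator-valued metric.

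Section 2 fixes notation, and Section 3 states and rewrites the scheme. Section 4 proves the main result. Section 5, on which Section 4 does not depend, adds the regularization and discretization errors. Section 6 concludes.

## 2 Preliminary

We write $(\cdot,\cdot)$ for the $L^2$ scalar product, $W:=U_h\times B_h$, $\mu=(u;p)$ and $\mu'=(u';p')$. Define the affine map $F$ on $U_h\times P_h$ by

$$(F(\mu),\mu'):=(Au-g,Au')+\beta(u,u')+(p,Ku')-(Ku,p').$$

The function in (1.2) is continuous, strongly convex in $u$ and affine in $p$, and $B_h$ is compact and convex. By the minimax theorem it has a saddle-point. By the first-order conditions, the saddle-points are exactly the points $\mu^*\in W$ with

$$(F(\mu^*),\mu-\mu^*)\ge0\qquad\forall\,\mu\in W.\tag{2.1}$$

They all have the same first component, the unique minimizer $u_h^*$ of $E$ on $U_h$. The second component need not be unique.

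We use two identities, both checked by expansion. The first is

$$(F(\mu')-F(\mu),\mu'-\mu)=\beta\|u'-u\|^2+\|A(u'-u)\|^2.\tag{2.2}$$

The second holds for any four vectors:

$$2(a-b,c-x)=\|a-x\|^2-\|b-x\|^2+\|b-c\|^2-\|a-c\|^2.\tag{2.3}$$

## 3 The Accelerated Linearized Primal-Dual Scheme

The following is [18, Algorithm 1], with each subproblem replaced by its optimality condition. We omit the subscript $h$ on the iterates and write $\Pi$ for the $L^2$ projection onto $B_h$.

**Algorithm 1.** Choose $\mu^0=(u^0;p^0)\in U_h\times P_h$ and $\tau_0,\sigma_0,\theta_0>0$, and set $u^{-1}=u^0$. For $n\ge0$, put $\varrho_n:=\tau_n/\sigma_n$ and compute $\mu^{n+1}=(u^{n+1};p^{n+1})\in W$ from

$$\tilde u^n=u^n+\theta_n(u^n-u^{n-1}),\tag{3.1a}$$

$$p^{n+1}=\Pi(p^n+\varrho_nK\tilde u^n),\tag{3.1b}$$

$$\frac1{\tau_n}(u^{n+1}-u^n,v)+(Au^n-g,Av)+\beta(u^{n+1},v)+(p^{n+1},Kv)=0\quad\forall\,v\in U_h.\tag{3.1c}$$

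Then update

$$\theta_{n+1}=(1+2\beta\tau_n)^{-1/2},\qquad\tau_{n+1}=\theta_{n+1}\tau_n,\qquad\sigma_{n+1}=\theta_{n+1}^2\sigma_n.\tag{3.2}$$

Let $\kappa:=\tau_0^2/\sigma_0$. Our step size condition is

$$\eta:=1-\kappa\|K\|^2-\tfrac12\tau_0\|A\|^2>0,\tag{3.3}$$

which is the familiar one for constant steps [8]. The condition of [18] is $1-\kappa\|K\|^2-3\tau_0\|A\|^2>0$, and it implies (3.3).

The rule (3.2) gives

$$\frac{\tau_n^2}{\sigma_n}=\tau_n\varrho_n=\kappa,\qquad\theta_{n+1}\varrho_{n+1}=\varrho_n,\qquad\frac1{\sigma_{n+1}}=\frac1{\sigma_n}+2\beta\varrho_n.\tag{3.4}$$

Since $\tau_n$ decreases and $\tau_{n+1}^{-2}-\tau_n^{-2}=2\beta\tau_n^{-1}$, we also have

$$\frac1{\tau_{n+1}}-\frac1{\tau_n}=\frac{2\beta\tau_n^{-1}}{\tau_n^{-1}+\tau_{n+1}^{-1}}\ge\beta\theta_{n+1}\ge\beta\theta_1,\qquad\text{hence}\qquad\frac1{\tau_n}\ge\theta_1\beta n.\tag{3.5}$$

Now put $d^n:=u^{n+1}-u^n$ and introduce the shifted dual variable

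$$q^n:=p^n+\varrho_nK(\tilde u^n-u^n).$$

Because $u^{-1}=u^0$ and $\theta_{n+1}\varrho_{n+1}=\varrho_n$,

$$q^0=p^0,\qquad q^{n+1}=p^{n+1}+\varrho_nKd^n.\tag{3.6}$$

In this variable the extrapolation disappears.

**Lemma 3.1.** *For all $n\ge0$ and $\mu\in W$,*

$$\begin{aligned}\varrho_n(F(\mu^{n+1}),\mu^{n+1}-\mu)\le{}&\frac1{\sigma_n}(u^n-u^{n+1},u^{n+1}-u)+(q^n-q^{n+1},p^{n+1}-p)\\&+\varrho_n(Ad^n,A(u^{n+1}-u)).\end{aligned}\tag{3.7}$$

*Proof.* By the definition of $q^n$ and (3.6), the residual of the projection (3.1b) is

$$p^n+\varrho_nK\tilde u^n-p^{n+1}=q^n+\varrho_nKu^n-p^{n+1}=q^n-q^{n+1}+\varrho_nKu^{n+1}.$$

Its scalar product with $p^{n+1}-p$ is nonnegative for $p\in B_h$, so

$$-\varrho_n(Ku^{n+1},p^{n+1}-p)\le(q^n-q^{n+1},p^{n+1}-p).$$

Add $\varrho_n$ times (3.1c) with $v=u^{n+1}-u$, and write $Au^n=Au^{n+1}-Ad^n$. □

## 4 Convergence Analysis

Define

$$V_n(\mu):=\frac1{\sigma_n}\|u^n-u\|^2+\|q^n-p\|^2,\qquad\|\mu\|_{H_0}^2:=\frac1{\tau_0}\|u\|^2+\frac{\sigma_0}{\tau_0}\|p\|^2.$$

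Thus $V_0(\mu)=\varrho_0\|\mu-\mu^0\|_{H_0}^2$.

**Lemma 4.1.** *For all $n\ge0$ and $\mu\in W$,*

$$V_{n+1}(\mu)+2\varrho_n(F(\mu),\mu^{n+1}-\mu)+\frac\eta{\sigma_n}\|d^n\|^2\le V_n(\mu).\tag{4.1}$$

*Proof.* Put $e:=u^{n+1}-u$ and multiply (3.7) by $2$. By (2.2), the left side becomes

$$2\varrho_n(F(\mu),\mu^{n+1}-\mu)+2\beta\varrho_n\|e\|^2+2\varrho_n\|Ae\|^2.$$

On the right side, apply (2.3) to the first two terms, using (3.6), and Young's inequality to the third:

$$\begin{aligned}\frac2{\sigma_n}(u^n-u^{n+1},e)&=\frac1{\sigma_n}\big(\|u^n-u\|^2-\|e\|^2-\|d^n\|^2\big),\\2(q^n-q^{n+1},p^{n+1}-p)&\le\|q^n-p\|^2-\|q^{n+1}-p\|^2+\varrho_n^2\|Kd^n\|^2,\\2\varrho_n(Ad^n,Ae)&\le2\varrho_n\|Ae\|^2+\tfrac12\varrho_n\|Ad^n\|^2.\end{aligned}$$

The terms in $\|Ae\|^2$ cancel. By (3.4), those in $\|e\|^2$ combine to $\|e\|^2/\sigma_{n+1}$ on the left. Since $\varrho_n^2=\kappa/\sigma_n$ and $\varrho_n\le\tau_0/\sigma_n$, the three terms in $d^n$ sum to at most $-\eta\|d^n\|^2/\sigma_n$. □

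### 4.1 Convergence

**Theorem 4.1 (Convergence and primal rate).** *Assume (3.3). Then the sequence $\{\mu^n\}$ of Algorithm 1 converges to a saddle-point of (1.2). For every saddle-point $\mu^*$ and every $n\ge1$,*

$$\|u^n-u_h^*\|^2\le\frac{\tau_n^2}{\tau_0}\|\mu^*-\mu^0\|_{H_0}^2\le\frac{\|\mu^*-\mu^0\|_{H_0}^2}{\tau_0\theta_1^2\,\beta^2n^2}.\tag{4.2}$$

*Proof.* For $\mu=\mu^*$, the second term in (4.1) is nonnegative by (2.1). Hence $V_n(\mu^*)$ is nonincreasing and $\sum_n\|d^n\|^2/\sigma_n<\infty$.

The first fact shows that $\{q^n\}$ is bounded and that $\|u^n-u_h^*\|^2\le\sigma_nV_0(\mu^*)$. This gives (4.2), by $\sigma_n\varrho_0=\tau_n^2/\tau_0$ and (3.5). The second fact, with (3.4) and (3.6), shows that

$$d^n/\tau_n\to0,\qquad q^{n+1}-p^{n+1}=\kappa Kd^n/\tau_n\to0.$$

Divide (3.7) by $\varrho_n$. The right side then tends to zero, because $\varrho_n\sigma_n=\tau_n$ and $\varrho_n\to\infty$. So every cluster point of $\{\mu^n\}$ satisfies (2.1) and is a saddle-point.

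Let $p'$ and $p''$ be cluster points of $\{p^n\}$. Then $(u_h^*;p')$ and $(u_h^*;p'')$ are saddle-points, so

$$V_n(u_h^*;p')-V_n(u_h^*;p'')=\|q^n-p'\|^2-\|q^n-p''\|^2$$

converges. Along subsequences with $q^n\to p'$ and $q^n\to p''$, its limit is $-\|p'-p''\|^2$ and $\|p'-p''\|^2$, respectively. Hence $p'=p''$. As $B_h$ is compact, $\{p^n\}$ converges. □

**Remark 4.1.** In [18], the convergence of $\{p^n\}$ is inferred from its boundedness and from $\|p^{n+1}-p^n\|\to0$. These two properties alone do not exclude several cluster points. The last paragraph above supplies that step.

### 4.2 Convergence Rate

As in [18], let

$$T_N:=\sum_{n=0}^N\frac{\varrho_n}{\varrho_0},\qquad\tilde\mu_N:=\frac1{T_N}\sum_{n=0}^N\frac{\varrho_n}{\varrho_0}\mu^{n+1}.$$

The accuracy of $\tilde\mu_N$ is measured by the supremum of $(F(\mu),\tilde\mu_N-\mu)$ over

$$\mathcal D(\tilde\mu_N):=\{\mu\in W:\|\mu-\tilde\mu_N\|_{H_0}\le1\}.$$

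**Theorem 4.2 (Ergodic rate).** *Assume (3.3). For all $N\ge1$ and $\mu\in W$,*

$$(F(\mu),\tilde\mu_N-\mu)+\frac{\|u-u^{N+1}\|^2}{2T_N\varrho_0\sigma_{N+1}}\le\frac{\|\mu-\mu^0\|_{H_0}^2}{2T_N}.\tag{4.3}$$

*If $\mu^*$ is a saddle-point and $R:=2\|\mu^*-\mu^0\|_{H_0}+2(|\Omega|/\varrho_0)^{1/2}$, then*

$$(F(\mu),\tilde\mu_N-\mu)\le\frac{\|\mu-\mu^0\|_{H_0}^2}{2T_N}\le\frac{(1+R)^2}{\tau_0\theta_1\,\beta N^2}\qquad\forall\,\mu\in\mathcal D(\tilde\mu_N).\tag{4.4}$$

*Proof.* Summing (4.1) over $n=0,\dots,N$ gives

$$2\varrho_0T_N(F(\mu),\tilde\mu_N-\mu)+V_{N+1}(\mu)\le\varrho_0\|\mu-\mu^0\|_{H_0}^2,$$

which implies (4.3). By (3.4) and (3.5),

$$T_N=\tau_0\sum_{n=0}^N\tau_n^{-1}\ge\tfrac12\tau_0\theta_1\beta N^2.$$

Since $B_h$ has diameter $2|\Omega|^{1/2}$, (4.2) gives $\|\mu^n-\mu^0\|_{H_0}\le R$ for $n\ge1$. The average $\tilde\mu_N$ obeys the same bound. Hence $\|\mu-\mu^0\|_{H_0}\le1+R$ on $\mathcal D(\tilde\mu_N)$, and (4.4) follows. □

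This completes the proof of the main result. Theorem 4.1 contains [18, Theorems 4.1 and 5.3], and Theorem 4.2 contains [18, Theorems 4.3 and 4.4].

## 5 Error Analysis

In [18], the iteration error is also combined with two errors that do not involve the algorithm. We bound them here so that the total estimate does not rest on [18] either. The arguments are standard: see [3, 6] for the first and [1, 21] for the second. Let $u^*$ be the unique minimizer of (1.1) on $\mathcal X$.

### 5.1 Regularization and Perturbation Errors

Let $\|g-g_0\|\le\delta$, and let $u_0^*$ minimize $\|Au-g_0\|$ over $\mathcal X$. The source condition is that, for some $w\in L^2(\Omega)$,

$$\alpha\mathrm{TV}(u)\ge\alpha\mathrm{TV}(u_0^*)+\beta(A^*w-u_0^*,u-u_0^*)\qquad\forall\,u\in\mathcal X.\tag{5.1}$$

The hypothesis of [18, Theorem 5.1] implies (5.1). Indeed, the element $-\operatorname{div}\Lambda^*$ there is a subgradient of $\mathrm{TV}$ at $u_0^*$, and the polar cone there, being that of the whole space, is $\{0\}$.

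**Theorem 5.1.** *If (5.1) holds, then $\|u^*-u_0^*\|^2\le(\delta+\beta\|w\|)^2/\beta$.*

*Proof.* Put $e:=u^*-u_0^*$. The least-squares property gives $(Au_0^*-g_0,Ae)=0$. Expanding the squares in $E$ and using (5.1),

$$0\ge E(u^*)-E(u_0^*)\ge\frac\beta2\|e\|^2+\frac12\|Ae\|^2+(g_0-g+\beta w,Ae)\ge\frac\beta2\|e\|^2-\frac12(\delta+\beta\|w\|)^2.\qquad\square$$

### 5.2 Discretization and Iteration Errors

Let $d=2$, and let the meshes be shape-regular. The assumption $u^*\in\mathrm{Lip}(\gamma,L^2(\Omega))$ of [18], where $0<\gamma\le1$, provides an $M$ with

$$\int_{\Omega\cap(\Omega-y)}|u^*(x+y)-u^*(x)|^2\,dx\le M^2|y|^{2\gamma}\qquad\forall\,y\in\mathbb R^2.\tag{5.2}$$

We use two published facts.

- There are a smooth vector field $j$ on $\mathbb R^2$ and $r_0>0$ such that $\varphi_\varepsilon:=\mathrm{id}-\varepsilon j$ satisfies $\varphi_\varepsilon(\Omega)+B(0,\varepsilon r_0)\subset\Omega$ for all small $\varepsilon>0$ [10, Section 2.1].
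- For smooth $v$, the nodal interpolant satisfies $\|v-\mathcal I_hv\|+\|\nabla(v-\mathcal I_hv)\|_{L^1}\le ch\|\nabla^2v\|_{L^1}$. This is the local estimate of [7, Section 3.1] summed over the elements. It applies because $W^{2,1}$ embeds in $C^0$ in two dimensions.

**Theorem 5.2.** *Let $d=2$, let the meshes be shape-regular, and assume (5.2). Then*

$$\frac\beta2\|u_h^*-u^*\|^2\le E(u_h^*)-E(u^*)\le c(\alpha+\beta+\|A\|)h^{\gamma/(\gamma+1)},\tag{5.3}$$

*where $c$ depends only on $\Omega$, the shape-regularity, $\gamma$, $M$, $\|u^*\|$, $\mathrm{TV}(u^*)$, $\|A\|$ and $\|g\|$.*

*Proof.* Extend $u^*$ by zero. Let $\psi_\varepsilon$ be a standard mollifier of radius $\varepsilon r_0/2$, and put $u_\varepsilon:=(\psi_\varepsilon*u^*)\circ\varphi_\varepsilon$.

On $\varphi_\varepsilon(\Omega)$ the convolution only involves points of $\Omega$. Its first and second derivatives therefore have $L^1$ norms there at most $\mathrm{TV}(u^*)$ and $c\,\mathrm{TV}(u^*)/\varepsilon$. For small $\varepsilon$, the map $\varphi_\varepsilon$ is injective on $\Omega$ and is within $c\varepsilon$ of the identity in $C^2(\overline\Omega)$. The chain rule and a change of variables give

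$$\|\nabla u_\varepsilon\|_{L^1}\le(1+c\varepsilon)\mathrm{TV}(u^*),\qquad\|\nabla^2u_\varepsilon\|_{L^1}\le c/\varepsilon.$$

By Jensen's inequality and (5.2),

$$\|u_\varepsilon-u^*\|^2\le\frac c{\varepsilon^2}\int_{|y|\le c\varepsilon}M^2|y|^{2\gamma}\,dy\le c\varepsilon^{2\gamma}.$$

For small $h$, take $\varepsilon=h^{1/(\gamma+1)}$ and $v_h:=\mathcal I_hu_\varepsilon$. Since $\varepsilon\le\varepsilon^\gamma=h/\varepsilon$, we obtain

$$\|v_h-u^*\|\le ch^{\gamma/(\gamma+1)},\qquad\mathrm{TV}(v_h)\le\mathrm{TV}(u^*)+ch^{\gamma/(\gamma+1)}.$$

For the remaining $h$, these bounds hold with $v_h=0$. Now $E(u_h^*)\le E(v_h)$, and

$$\begin{aligned}E(v_h)-E(u^*)={}&\alpha\big(\mathrm{TV}(v_h)-\mathrm{TV}(u^*)\big)+\tfrac\beta2(v_h+u^*,v_h-u^*)\\&+\tfrac12\big(A(v_h+u^*)-2g,A(v_h-u^*)\big).\end{aligned}$$

This gives the second inequality in (5.3). The first follows from the strong convexity of $E$. □

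**Theorem 5.3 (Total error).** *Assume (3.3), (5.1) and the hypotheses of Theorem 5.2. Then, for $N\ge1$,*

$$\|u^{N+1}-u_0^*\|^2\le c\Big(\frac{1+\kappa^{-1}}{\beta^2N^2}+\frac{\alpha+\beta+\|A\|}\beta h^{\gamma/(\gamma+1)}+\frac{(\delta+\beta)^2}\beta\Big).\tag{5.4}$$

*Without (5.1), the first two terms bound $\|u^{N+1}-u^*\|^2$. The constant depends on the quantities listed in Theorem 5.2, on $\tau_0$ and $\|w\|$, and on upper bounds for $\beta$, $\|u_h^*-u^0\|$ and $\|p^0\|$.*

*Proof.* For a saddle-point $(u_h^*;p^*)$, the estimate (4.2) gives

$$\|u^{N+1}-u_h^*\|^2\le\frac{1+2\beta\tau_0}{\beta^2N^2}\Big(\frac{\|u_h^*-u^0\|^2}{\tau_0^2}+\frac{\|p^*-p^0\|^2}\kappa\Big),$$

and $\|p^*\|^2\le|\Omega|$. Combine this with Theorems 5.1 and 5.2 by the triangle inequality. □

**Remark 5.1.** From $E(u_h^*)\le E(0)$ we get $\beta\|u_h^*\|^2\le\|g\|^2$. So $c$ is independent of $h$ if $\tau_0$ is fixed and the initial data are bounded in $L^2$. Suppose also that the meshes are quasi-uniform, so that $\|K\|\le c\alpha/h$, and that $\kappa\|K\|^2=r(1-3\tau_0\|A\|^2)$ for a fixed $r\in(0,1)$. Then $\kappa^{-1}\le c\alpha^2/h^2$, and we recover the estimates of [18, Theorems 5.5 and 5.6].

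## 6 Conclusions

After a shift of the dual variable, the accelerated scheme of [18] admits a Lyapunov function that is a sum of two squared distances. Under (3.3), the single inequality (4.1) gives the ergodic rate when summed. When evaluated at saddle-points, it gives the primal rate and the convergence of the whole sequence. The iteration itself is unchanged, so we refer to [18] for numerical results.
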